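# The resolution limit of sparsity adaptive changepoint estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current guarantees for counting $k$-sparse changes in a $p$-dimensional mean require squared size times spacing to exceed $k\wedge p^{1/2}$, up to logarithms. This is minimal in the worst case. We determine what is needed for a mean path of arbitrary shape. Each change has an explicit effective size, which decides how far it must move before the move can be detected. For dense changes we obtain the exact constant. We also give a sparsity adaptive algorithm with nearly linear cost. If runs of $u$ changes move the mean a distance of order $u^H$, with each change contributing its share, the algorithm attains the minimax boundary without knowing $H$ or $k$. Up to logarithms, this boundary is the classical one for $H\le1/4$ and equals $k^{(2-2H)/(2H+1)}\wedge p^{(2-2H)/3}$ for $H>1/4$. In particular, it is $k^{1/2}\wedge p^{1/3}$ for $H=1/2$, the case of changes in unrelated directions.

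## 1 Introduction

When many sensors monitor one system, changes in their means often follow each other closely. Moen, Glad and Tveten (2023), for instance, analyse a hydro power plant that passes through several operating modes within minutes. We study how close such changes can be before they can no longer be told apart.

For univariate data with unit noise variance, a change of size $\varphi$ at distance $\Delta$ from its nearest neighbour can be resolved once $\varphi^2\Delta$ exceeds a multiple of $\log n$; see Verzelen et al. (2023). For a change affecting $k$ of $p$ series, Pilliat et al. (2023) and Moen et al. (2023), building on Liu et al. (2021), obtain the condition $\varphi^2\Delta\ge Cr(k)$, where

$$
r(k)=\begin{cases}(p\log n)^{1/2}&\text{if }k\ge(p\log n)^{1/2},\\ k\log(ep\log n/k^2)\vee\log n&\text{otherwise.}\end{cases}
$$

Under this condition, a variant of the ESAC algorithm of Moen et al. counts the changepoints correctly and locates each within $Cr(k)/\varphi^2$, with probability at least $1-1/n$. Recent methods for frequent changes (Maeng et al., 2026; Li et al., 2026) also require each change to be detectable between its two neighbours.

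The condition is minimal over all signals (Pilliat et al., 2023). However, the excess of $r(k)$ over $\log n$ is the cost of not knowing the direction of the change. Unless the change is undone at once, observations far beyond its neighbours carry information about that direction.

We make three contributions.

1. We quantify this information for mean paths of arbitrary shape, with matching upper and lower bounds (Theorem 3.2). For dense signals, the effective squared size of a change $\theta$ is exactly $\theta^{\mathrm T}S(S+p)^{-1}\theta$, where $S$ is the scatter matrix of the path (Theorem 3.3).
2. We give an algorithm that retains the guarantee of ESAC for every signal and also uses the additional information (Theorem 3.4). For orthogonal changes it attains the limit whatever their times and sizes (Proposition 3.5).
3. We find the minimax boundary for counting changes with persistence exponent $H$ (Theorem 3.6). It has a phase transition at $H=1/4$, above which it is polynomially smaller than $r(k)$. The gain holds even when every series changes at every changepoint.

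Closest to our method is Inspect (Wang and Samworth, 2018), from which we take the idea of projecting on a thresholded CUSUM computed from independent data. Its theory treats one isolated change at a time. Our selection of intervals follows Baranowski et al. (2019) and Pilliat et al. (2023). Closest to our lower bounds is Reale et al. (2027), who obtain sharp results for dating a single sparse change and also split that change into a visible and a hidden part. With many changes, the hidden direction must be inconspicuous along the whole path. Our main step is a duality showing that such a direction exists whenever no good projection does.

Section 2 gives the model, and Section 3 the method and results. Appendix A proves the main results, using auxiliary lemmas from Appendix B. The paper is theoretical, and numerical constants have not been optimized.

We write $\ell=\log n$, $\|\cdot\|$ for the Euclidean norm, and $(s,e)$ and $(s,e]$ for integer intervals. For a matrix $S$ and a scalar $\lambda$, $S+\lambda$ means $S+\lambda\,\mathrm{Id}$. The map $\mathrm{soft}(\cdot,\tau)$ replaces each entry $x$ by $\mathrm{sign}(x)(|x|-\tau)_+$. The symbols $\lesssim$ and $\asymp$ hide constants that are universal or depend only on the parameters $H$ and $A$ of Section 3.4.

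## 2 Problem description

We observe $X_t=\mu_t+W_t\in\mathbb R^p$ for $t=1,\dots,n$, with independent $W_t\sim\mathrm N_p(0,\sigma^2\mathrm{Id})$. The noise level is known, and we rescale so that $\sigma=1$. Let $X$, $\mu$ and $W$ be the corresponding $p\times n$ matrices. We assume $n\ge17$ and $\log\log(ep)\le n$.

The mean changes at $0<\eta_1<\dots<\eta_J<n$. With $\eta_0=0$ and $\eta_{J+1}=n$, put

$$
\theta_j=\mu_{\eta_j+1}-\mu_{\eta_j},\quad \varphi_j=\|\theta_j\|,\quad k_j=\|\theta_j\|_0,\quad \Delta_j=(\eta_j-\eta_{j-1})\wedge(\eta_{j+1}-\eta_j).
$$

Let $D\le J$ be the dimension of the span of the changes. Let $M$ have columns $\mu_t-\bar\mu$, where $\bar\mu$ is the time average. The scatter matrix is $S=MM^{\mathrm T}$.

The *shape* of $\mu$ is the array of distances $\|\mu_t-\mu_{t'}\|$, which determines $\mu$ up to a rigid motion. Let $\mathcal G_k(\mu)$ be the set of signals with the same shape as $\mu$ whose changes each have at most $k$ non-zero entries.

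For an integer $h$ with $1\le|h|\le\Delta_j$, let $\mu^{j,h}$ be the signal obtained by moving $\eta_j$ to $\eta_j+h$ and keeping all segment means. A move onto the nearest neighbour removes a segment and lowers $J$. Both counting and locating changepoints therefore require distinguishing $\mathcal G_k(\mu)$ from $\mathcal G_k(\mu^{j,h})$.

## 3 Method and results

### 3.1 The effective size of a change

A *contrast* is a unit vector $c\in\mathbb R^n$ whose entries sum to zero. For $b\le v\wedge(n-v)$, the CUSUM contrast $c^{v,b}$ equals $-(2b)^{-1/2}$ on $(v-b,v]$, equals $(2b)^{-1/2}$ on $(v,v+b]$, and vanishes elsewhere.

We regard a thresholded version of $Xc$ as an estimate of the direction of $\theta_j$. For $\kappa\in(0,\infty]$, define

$$
a_j(c)=\frac{\langle\theta_j,\mu c\rangle^2}{\varphi_j^2},\qquad
I_j(c,\kappa)=\frac{\varphi_j^2\,a_j(c)}{\|\mu c\|^2+p\exp\{-a_j(c)/\kappa\}},\qquad
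I_j(\kappa)=\max_cI_j(c,\kappa).\tag{1}
$$

The first term in the denominator includes interference from other changes. The second is the noise that survives thresholding, and $\kappa$ will be a multiple of the sparsity. We call $I_j(\kappa)$ the *effective squared size* of the change. It depends only on the shape, as do the maximizing contrasts.

Since $\|\mu c\|^2\ge a_j(c)$, we have

$$
I_j(c,\kappa)\le\varphi_j^2\frac{a}{a+pe^{-a/\kappa}}\le\varphi_j^2,\qquad a=a_j(c).\tag{2}
$$

The middle expression is strictly increasing in $a$. It is attained by $c^{\eta_j,b}$ for $b\le\Delta_j$, with $a=b\varphi_j^2/2$. Hence any maximizer $c$ of $I_j(\cdot,\kappa)$ over a family containing this CUSUM satisfies

$$
a_j(c)\ge b\varphi_j^2/2.\tag{3}
$$

Without thresholding, the maximum in (1) has the form of a Wiener filter.

**Proposition 3.1.** *For every signal,*

$$
I_j(\infty)=\theta_j^{\mathrm T}S(S+p)^{-1}\theta_j=\min_{x\in\mathbb R^p}\left\{\|\theta_j-x\|^2+x^{\mathrm T}Sx/p\right\}.
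$$

### 3.2 Resolving a single changepoint among many

Our first theorem places no condition on the spacings, sizes or angles of the changes.

**Theorem 3.2.** *Let $\mu$ be any signal, let $k\le p$, and let $1\le|h|\le\Delta_j$. Consider testing $\mathcal G_k(\mu)$ against $\mathcal G_k(\mu^{j,h})$.*

*(a) If $k\ge2D$ and $|h|\,I_j(k/36)\le\ell/130$, every test has worst-case error probability at least $n^{-1/2}/4>1/n$.*

*(b) If $|h|\,I_j(128k)\ge2^{14}\ell$, some test has worst-case error probability at most $1/n$.*

The two parts match up to a constant factor in the signal. Indeed, multiplying $\mu$ by $B^{1/2}\ge1$ turns $I_j(\kappa)$ into at least $BI_j(\kappa/B)$. If the inequality on $|h|$ in (a) fails for $\mu$, then (b) applies to $B^{1/2}\mu$ with $B=130\cdot2^{14}$. In this sense the resolution limit of $\eta_j$ is $\ell/I_j$, and the change can be separated from its neighbour exactly when $\Delta_jI_j\gtrsim\ell$. The condition $k\ge2D$ leaves room to realize an arbitrary shape with $k$-sparse changes.

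Without sparsity, the constant can be identified. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3.** *Consider any sequence of signals and moves such that $p\to\infty$, $D/p\to0$, $h/\Delta_j\to0$ and*

$$
|h|\,\theta_j^{\mathrm T}S(S+p)^{-1}\theta_j\to\delta^2\in(0,\infty).
$$

*For testing $\mathcal G_p(\mu)$ against $\mathcal G_p(\mu^{j,h})$, the smallest possible sum of the two worst-case error probabilities tends to $2\Phi(-\delta/2)$.*

This is the error for a univariate change with known levels and squared size $I_j(\infty)$. When $J=1$, the effective squared size is $\varphi_1^2a/(a+p)$ with $a=\varphi_1^2\eta_1(n-\eta_1)/n$. Its two extremes correspond to the regimes studied by Bai (2010) and by Wang and Shao (2023).

### 3.3 Detection and estimation of multiple changepoints

Our procedure projects a short CUSUM on a direction estimated from a possibly much longer window. It uses the set $\mathcal T$ of thresholds $\tau$ with

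$$
\tau^2\in\{0\}\cup\{1,2,4,\dots,2^{\lceil\log_2(2\log(ep))\rceil}\}.
$$

Each location $v$ has a dictionary $\mathcal C_v$ of contrasts. The default dictionary consists of the normalized sums $c^{v,b}+c^{v,2b}+c^{v,4b}+\dots+c^{v,b'}$, where $b\le b'\le v\wedge(n-v)$ are powers of two. Other fixed contrasts may be added, provided $|\mathcal C_v|\le n^2$. We obtain two independent copies of the data by adding and subtracting noise, as in Rasines and Young (2023).

**Algorithm 1.**

1. Draw a standard Gaussian $p\times n$ matrix $Z$, and set $X^\pm=(X\pm Z)/\sqrt2$.
2. For each $v$, each $c\in\mathcal C_v$ and each $\tau\in\mathcal T$, set $w=\mathrm{soft}(X^-c,\tau)$.
3. For each such $w\neq0$ and each power of two $h\le v\wedge(n-v)$, flag the interval $(v-h,v+h)$ if
$$
|\langle w,X^+c^{v,h}\rangle|/\|w\|>4\ell^{1/2}.\tag{4}
$$
4. Go through the flagged intervals from narrowest to widest, keeping each one that is disjoint from all those already kept. Return the number $\widehat J$ of kept intervals and their sorted midpoints $\widehat\eta_1,\dots,\widehat\eta_{\widehat J}$.

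With cumulative sums, each statistic costs $O(p)$ operations. The default version therefore costs $O(np|\mathcal T|\log^3n)$, where $|\mathcal T|=O(1+\log\log(ep))$.

Write $I_j^{\mathcal C}(\kappa)$ for the maximum of $I_j(c,\kappa)$ over $c\in\mathcal C_{\eta_j}$.

**Theorem 3.4.** *For every signal, the following holds with probability at least $1-1/n$. Every kept interval contains a changepoint. For every $j$ such that*

$$
\Delta_j\,I_j^{\mathcal C}(128k_j)\ge2^{17}\ell,\tag{5}
$$

*some kept interval contains $\eta_j$ and no other changepoint, and its midpoint lies within $2^{15}\ell/I_j^{\mathcal C}(128k_j)$ of $\eta_j$. In particular, $\widehat J=J$ if (5) holds for all $j$.*

This contains the guarantee of ESAC. To see this, put

$$
\psi_k(x)=k\log\{1+(px)^{1/2}/k\},
$$

so that $\ell+\psi_k(\ell)\asymp r(k)$. Suppose $\varphi_j^2\Delta_j\ge Cr(k_j)$, and take $c^{\eta_j,b}$ with $\Delta_j/2<b\le\Delta_j$. For large $C$, equality in (2) and Lemma B.4(a) give $\ell/I_j^{\mathcal C}(128k_j)\lesssim r(k_j)/\varphi_j^2$.

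For orthogonal changes, the default dictionary is as good as the set of all contrasts, up to constants.

**Proposition 3.5.** *Suppose the changes are mutually orthogonal, with arbitrary times and sizes. Put*

$$
Q_j(b)=\sum_{i:|\eta_i-\eta_j|<b}\varphi_i^2,\qquad V_j(\kappa)=\min_b\left\{Q_j(b)+\frac{2p}be^{-b\varphi_j^2/(2\kappa)}\right\},
$$

*where $b$ ranges over powers of two not exceeding $\eta_j\wedge(n-\eta_j)$. Then*

$$
I_j(32\kappa)/64\le\varphi_j^4/V_j(\kappa)\le I_j^{\mathcal C}(\kappa).
$$

As an example, take a long sequence of dense orthogonal changes of size $\varphi$ and spacing $\Delta$, with $E=\varphi^2\Delta\le p$. Away from the ends, $I_j(\infty)\asymp\varphi^2(E/p)^{1/2}$. The two adjacent segments alone give only order $\varphi^2E/p$. Looking past the neighbours thus improves localization even for signals that ESAC can already resolve.

We do not claim that the default dictionary is optimal for every shape. For example, it does not seek out distant recurrences of the same change.

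### 3.4 Theoretical results for persistent changes

Fix $H\in(0,1)$ and $A\ge4/H$. For positive integers $\Delta$ and $m$, let $\Theta_H(k,\Delta,\varphi,m)$ be the set of signals with the following properties.

- There are $J\ge m$ changepoints, and $k_j\le k$ for all $j$.
- The first and last segments have length at least $m\Delta$. All other segments have length between $\Delta$ and $2\Delta$.
- For every run $\mathcal R$ of $u\le m$ consecutive changes and every $j\in\mathcal R$,
$$
\Big\|\sum_{i\in\mathcal R}\theta_i\Big\|^2\le A\varphi^2u^{2H},\qquad\Big\langle\theta_j,\sum_{i\in\mathcal R}\theta_i\Big\rangle\ge A^{-1}\varphi^2u^{2H-1}.\tag{6}
$$

Thus a run of $u$ changes moves the mean a distance of order $\varphi u^H$, and each change contributes its share. The changes tend to revert when $H<1/2$ and to reinforce each other when $H>1/2$.

Condition (6) is typical for random changes. Suppose $k$ series receive independent sequences of jumps, each a fractional Gaussian noise with index $H$ and variance $\varphi^2/k$ (Mandelbrot and Van Ness, 1968). Lemma B.5(a) bounds the expected inner products in (6) from below. By Bernstein's inequality and a union bound, their fluctuations are $O\{\varphi^2u^H(\ell/k)^{1/2}\}$, and the squared norms have relative fluctuations $O\{(\ell/k)^{1/2}\}$. So (6) holds with probability at least $1-1/n$ when $k\ge Cm^{2-2H}\ell$. The same holds with $H=1/2$ for jumps with independent random signs, the type of change simulated by Moen et al. (2023).

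Define $\omega(u)=\sum_{i=1}^ui^{4H-2}$ and

$$
\rho_H(k)=\min_{u\in\mathbb N}\left\{u^{2-2H}\ell+\frac{\psi_k(\omega(u)\ell)}{\omega(u)}\right\}.\tag{7}
$$

**Theorem 3.6.** *There are constants $c_0,C_0,C_1>0$, depending only on $H$ and $A$, such that the following holds whenever $k\le p$ and $m^{2-2H}\ell\ge\rho_H(k)$.*

*(a) If $\varphi^2\Delta\ge C_0\rho_H(k)$, then for every $\mu\in\Theta_H(k,\Delta,\varphi,m)$, Algorithm 1 with the default dictionary satisfies*

$$
\mathbb P\left\{\widehat J=J\ \text{ and }\ \max_j|\widehat\eta_j-\eta_j|\le C_1\rho_H(k)/\varphi^2\right\}\ge1-1/n.
$$

*(b) If $\varphi^2\Delta\le c_0\rho_H(k)$, $k\ge2m+2$ and $n\ge3m\Delta$, then every estimator $\widetilde J$ satisfies*

$$
\sup_{\mu\in\Theta_H(k,\Delta,\varphi,m)}\mathbb P(\widetilde J\ne J)\ge n^{-1/2}/4>1/n.
$$

Part (a) is the guarantee of ESAC with $r(k)$ replaced by $\rho_H(k)$. The algorithm uses none of $H,k,\Delta,\varphi,m$.

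The sum $\omega(u)$ is bounded for $H<1/4$, of order $\log(eu)$ for $H=1/4$, and of order $u^{4H-1}$ for $H>1/4$. Hence $\rho_H(k)\asymp r(k)$ for $H<1/4$. For $k=p\ge\ell$, balancing the terms in (7) gives

$$
\rho_H(p)\asymp\begin{cases}(p\ell)^{1/2}&\text{if }H<1/4,\\ \{p\ell/\log(ep/\ell)\}^{1/2}&\text{if }H=1/4,\\ \ell\,(p/\ell)^{(2-2H)/3}&\text{if }H>1/4.\end{cases}
$$

For general $k$, the function $\psi_k(x)$ equals $k\wedge(px)^{1/2}$ up to a logarithm. Ignoring logarithms, the boundary is as follows.

| | Sparse regime | Dense regime | Transition at |
|---|---|---|---|
| $r(k)$, and $H\le1/4$ | $k$ | $p^{1/2}$ | $k=p^{1/2}$ |
| $1/4<H<1$ | $k^{(2-2H)/(2H+1)}$ | $p^{(2-2H)/3}$ | $k=p^{(2H+1)/3}$ |
| $H=1/2$ | $k^{1/2}$ | $p^{1/3}$ | $k=p^{2/3}$ |

The smallest permitted $m$ is at most $k^{2/3}\wedge p^{1/3}$, up to logarithms. The condition $k\ge2m+2$ in (b) can therefore be met once $k$ exceeds a power of $\log(np)$. The exponents do not depend on our confidence level: with $\ell$ replaced by $1$ throughout, the proof of (b) gives an error probability of at least $1/7$.

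## Appendices

### A Proofs of main results

We use two standard facts. A standard normal variable exceeds $4\ell^{1/2}$ in absolute value with probability at most $n^{-8}$. Also, any test between two laws $P$ and $P'$ has maximal error probability at least

$$
\tfrac14\exp\{-\mathrm{KL}(P',P)\}\tag{8}
$$

(Tsybakov, 2009, Theorem 2.2). When $P$ and $P'$ are mixtures over two classes, (8) also bounds the worst-case error over those classes from below.

**Proof of Proposition 3.1.** For a contrast $c$ we have $\mu c=Mc$. For any $x$, the Cauchy–Schwarz inequality gives

$$
\langle\theta_j,\mu c\rangle^2=\left(\langle\theta_j-x,\mu c\rangle+\langle M^{\mathrm T}x,c\rangle\right)^2\le\left(\|\theta_j-x\|^2+x^{\mathrm T}Sx/p\right)\left(\|\mu c\|^2+p\right).
$$

So $I_j(\infty)$ is at most the minimum over $x$. Lemma B.1(a) with $\lambda=p$ supplies an $x$ and a $c$ that both achieve the value $\theta_j^{\mathrm T}S(S+p)^{-1}\theta_j$. ∎

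**Proof of Theorem 3.2.** (a) Put $I=I_j(k/36)$. The columns of $M$ lie in the span of the changes, which has dimension $D\le k/2$.

If $I>\varphi_j^2/4$, embed this span isometrically in the first $D$ coordinates. The resulting two signals have divergence $|h|\varphi_j^2/2\le2|h|I$.

Otherwise, Lemma B.1(b) gives a unit vector $\nu$ in the span such that $s=\nu^{\mathrm T}S\nu$ satisfies

$$
\|\theta_j-\langle\theta_j,\nu\rangle\nu\|^2\le I,\qquad\varphi_j^2(s/p)e^{9s/k}\le4I.
$$

Lemma B.3, applied to $M$, then gives mixtures over the two classes with divergence at most $65|h|I$.

In both cases the divergence is at most $\ell/2$, and (8) applies.

(b) Let $c$ maximize $I_j(\cdot,128k)$, and put $I=I_j(128k)$. By (2) and (3),

$$
a_j(c)\ge\Delta_j\varphi_j^2/2\ge|h|I/2\ge512\ell.
$$

Take $\tau$ from Lemma B.2 and set $w=\mathrm{soft}(X^-c,\tau)$. Both $c$ and $\tau$ depend on $\mu$ only through its shape. Decide for $\mathcal G_k(\mu)$ if $w\neq0$ and (4) holds for $c^{\eta_j,|h|}$.

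Given $X^-$, the variable $\langle w,X^+c^{\eta_j,|h|}\rangle/\|w\|$ is normal with variance one. On $\mathcal G_k(\mu^{j,h})$ its mean is zero, because the signal is constant on $(\eta_j-|h|,\eta_j+|h|]$. On $\mathcal G_k(\mu)$, with probability at least $1-2n^{-8}$, the absolute value of its mean is

$$
\frac{|h|^{1/2}}2\frac{|\langle w,\theta_j\rangle|}{\|w\|}\ge\left(\frac{|h|I}{192}\right)^{1/2}>8\ell^{1/2}.\tag{9}
$$

Both error probabilities are thus at most $3n^{-8}$. ∎

**Proof of Theorem 3.3.** By time reversal, assume $h>0$. Write $I=I_j(\infty)$ and $E=\varphi_j^2\Delta_j$. Then $E\ge\Delta_jI\to\infty$. The CUSUM with $b=\Delta_j$ gives $I\ge\varphi_j^2E/(E+2p)$, and hence $(h\varphi_j^2)^2\le hI(h\varphi_j^2+2ph/\Delta_j)$. These two inequalities imply

$$
pI/\varphi_j^2\to\infty,\qquad h\varphi_j^2=o(p^{1/2}).\tag{10}
$$

*Step 1: upper bound.* Let $b=\lceil(h\Delta_j)^{1/2}\rceil$, $\mathcal B=(\eta_j-b,\eta_j]$ and $\mathcal D=(\eta_j,\eta_j+h]$. Deleting $\mathcal B\cup\mathcal D$ leaves at least a fraction $1-b/\Delta_j$ of every segment. Since $x^{\mathrm T}Sx=\min_z\sum_t(\langle x,\mu_t\rangle-z)^2$, the remaining columns have a scatter matrix between $(1-b/\Delta_j)S$ and $S$. By Proposition 3.1, some contrast $c$ vanishing on $\mathcal B\cup\mathcal D$ has $I_j(c,\infty)=(1+o(1))I$. Choose its sign so that $\alpha=\langle\theta_j,\mu c\rangle>0$.

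Set $w=Xc$. Then $\|w\|^2=(\|\mu c\|^2+p)(1+o_P(1))$. Also $\langle\theta_j,w\rangle=\alpha(1+o_P(1))$, since $\alpha^2/\varphi_j^2\to\infty$ by (10). Using bars for averages, put

$$
T=h^{1/2}\langle w,\bar X_{\mathcal D}-\bar X_{\mathcal B}\rangle/\|w\|.
$$

Given $w$, this is normal with variance $1+h/b\to1$. Its mean is zero under $\mu^{j,h}$ and $\delta+o_P(1)$ under $\mu$. Its law is unchanged by rigid motions of the signal. Comparing $T$ with $\delta/2$ gives the upper bound.

*Step 2: a prior.* Let $x=p(S+p)^{-1}\theta_j$, which attains the minimum in Proposition 3.1. Put $\nu=x/\|x\|$, $s=\nu^{\mathrm T}S\nu$, $\beta=\langle\theta_j,\nu\rangle$ and $\theta^\perp=\theta_j-\beta\nu$. Minimizing along the line through $\nu$ shows that

$$
I=\|\theta^\perp\|^2+\beta^2s/(s+p).\tag{11}
$$

Embed $M$ at random as follows. Send $\nu$ to a uniformly distributed unit vector $\xi$ in the last $q=p-D$ coordinates. Send its orthogonal complement in the span of the changes isometrically into the first $D$ coordinates. In those first coordinates, the two hypotheses differ by a known shift of length $h^{1/2}\|\theta^\perp\|$.

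The last $q$ rows have mean $\xi g^{\mathrm T}$ or $\xi g'^{\mathrm T}$, where $g=M^{\mathrm T}\nu$ and $g'=g-\beta1_{\mathcal D}$. We have $\|g\|^2=s$ and $0<\|g'\|^2\le2s$. After an orthogonal change of the time coordinates,

$$
g'=(u,0,0,\dots),\qquad g=(u+\epsilon,a,0,\dots),\qquad\epsilon^2+a^2=h\beta^2.
$$

Here $\epsilon=\beta\langle1_{\mathcal D},g'\rangle/\|g'\|$. The vector $g'$ is constant on a set of at least $\Delta_j$ points containing $\mathcal D$, so $\epsilon^2\le h^2\beta^2/\Delta_j$. Let $Y,Y'\in\mathbb R^q$ be the first two transformed columns. All other columns are pure noise.

*Step 3: removing $\epsilon$.* Under the second hypothesis, we replace $u$ by $u+\epsilon$. This changes the law by at most $|\epsilon|$ in total variation.

For a second bound, note that $Y$ is spherically symmetric and $\|Y\|^2$ is non-central chi-squared. Let $f_N$ be the $\chi^2_N$ density. By the Poisson mixture representation, the derivative of the non-central density in its non-centrality is half an average of differences $f_{N+2}-f_N$ with $N\ge q$. Moreover,

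$$
\|f_{N+2}-f_N\|_1=\mathbb E|\chi_N^2/N-1|\le(2/N)^{1/2}.
$$

The change is therefore also at most $|(u+\epsilon)^2-u^2|/q^{1/2}\le3|\epsilon|(s/q)^{1/2}$. By (11), the smaller of the two bounds has square $O\{(h/\Delta_j)hI\}=o(1)$.

*Step 4: lower bound.* The pair $(\xi,Y)$ now has the same law under both hypotheses. Reveal $\gamma=\langle\xi,Y\rangle/\|Y\|$ to the test. Given $(Y,\gamma)$,

$$
\xi=\gamma Y/\|Y\|+(1-\gamma^2)^{1/2}\zeta,
$$

where $\zeta$ is uniform on the unit sphere of $Y^\perp$. The components of $Y'$ along $Y$ and in $Y^\perp$ are conditionally independent. With $\zeta'$ an independent copy of $\zeta$, the second component has chi-squared divergence from pure noise equal to

$$
\mathbb E\exp\{a^2(1-\gamma^2)\langle\zeta,\zeta'\rangle\}-1\le\exp\{a^4/(2q-2)\}-1.
$$

This tends to zero by (10).

The component along $Y$ has mean $a\gamma$ or zero. We have $\langle\xi,Y\rangle=u+\epsilon+O_P(1)$ and $\|Y\|^2=\{(u+\epsilon)^2+q\}(1+o_P(1))$, where $(u+\epsilon)^2\le s$. With (10), this gives $a^2\gamma^2\le h\beta^2s/(s+p)+o_P(1)$.

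Up to $o(1)$ in total variation, the conditional problem is thus a test of a known Gaussian shift. By (11), its squared length is at most $hI+o_P(1)$. The sum of the errors is at least $2\Phi(-\delta/2)-o(1)$. ∎

**Proof of Theorem 3.4.** Since $|\mathcal T|\le4n$, the algorithm computes at most $4n^5$ statistics. Given $X^-$, the noise part of each is standard normal.

For each $j$ satisfying (5), let $c_j\in\mathcal C_{\eta_j}$ attain $I_j^{\mathcal C}(128k_j)$. By (2), (3) and (5), $a_j(c_j)\ge\varphi_j^2\Delta_j/4\ge512\ell$, so Lemma B.2 applies. We work on the event that all noise parts are at most $4\ell^{1/2}$ in absolute value and the conclusion of Lemma B.2 holds for all these $j$. Its complement has probability at most $(4n^5+2n)n^{-8}\le1/n$.

On this event, an interval without a changepoint is never flagged. This proves the first claim.

Fix $j$ satisfying (5) and write $I=I_j^{\mathcal C}(128k_j)$. Let $h$ be the smallest element of $\{1,2,4,\dots\}$ with $hI\ge2^{14}\ell$. Then either $h=1$ or $h<2^{15}\ell/I\le\Delta_j/4$. By (9), the interval $(\eta_j-h,\eta_j+h)$ is flagged.

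If $h=1$, this interval is $\{\eta_j\}$ and is kept. Otherwise it meets a kept interval of half-width at most $h$, possibly itself. All points of that kept interval are within $3h<\Delta_j$ of $\eta_j$. It contains a changepoint, which can only be $\eta_j$, and so its midpoint is within $h$ of $\eta_j$.

Finally, the kept intervals are disjoint, so $\widehat J\le J$. Equality holds if every $j$ satisfies (5). ∎

**Proof of Proposition 3.5.** Write $V=V_j(\kappa)$ and $f(b)=(2p/b)\exp\{-b\varphi_j^2/(2\kappa)\}$. Orthogonality gives $a_j(c^{\eta_j,b})=b\varphi_j^2/2$ and $\|\mu c^{\eta_j,b}\|^2\le bQ_j(b)/2$. This proves the second inequality.

If $\varphi_j^2\ge V/2$, the first inequality follows from (2). Otherwise, let $b$ be the largest permitted power of two with $Q_j(b)<V/2$. Then $f(b)>V/2$. We claim that $\theta_j=x+y$, where $\|y\|^2\le2\varphi_j^4/V$ and $x^{\mathrm T}Sx\le4b\varphi_j^4$.

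If $2b$ is not permitted, take $y=0$. Then $\langle x,\mu_t\rangle$ takes two values differing by $\varphi_j^2$, one of them at fewer than $2b$ times.

If $2b$ is permitted, then $Q_j(2b)\ge V/2$, and we take

$$
y=\frac{\varphi_j^2}{Q_j(2b)}\sum_{i:|\eta_i-\eta_j|<2b}\theta_i.
$$

For $i$ in this sum, $\langle x,\theta_i\rangle=\varphi_j^2\{1_{i=j}-\varphi_i^2/Q_j(2b)\}$, and these numbers add up to zero. For other $i$, the inner product vanishes. Thus $\langle x,\mu_t-\mu_1\rangle$ is at most $\varphi_j^2$ in absolute value and is non-zero at fewer than $4b$ times. This proves the claim.

For any contrast $c$, we now have $\alpha:=|\langle\theta_j,\mu c\rangle|\le\|y\|\|\mu c\|+2b^{1/2}\varphi_j^2$. If the first term is the larger, then $I_j(c,32\kappa)\le4\|y\|^2\le8\varphi_j^4/V$. Otherwise $\alpha^2\le16b\varphi_j^4$, and $I_j(c,32\kappa)\le32\varphi_j^4/f(b)\le64\varphi_j^4/V$. ∎

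**Proof of Theorem 3.6.** Write $\rho=\rho_H(k)$ and $E=\varphi^2\Delta$. By (6), $\varphi_j\asymp\varphi$.

(a) Let $u$ attain the minimum in (7). The assumption on $m$ implies $u\le m$. Fix $j$, and consider the powers of two $b$ with $\Delta/2<b\le\{1\vee(u/2)\}\Delta$. There are $R\asymp\log(eu)$ of them, and the largest is of order $u\Delta$.

The vector $d_b=\mu c^{\eta_j,b}$ is $(b/2)^{1/2}$ times the average of $\mu_t-\mu_{t'}$ over $\eta_j-b<t'\le\eta_j<t\le\eta_j+b$. Each such difference is the sum of a run containing $j$, of length at most $m\wedge(3b/\Delta)$. On one side of $\eta_j$ there are at least $m/2$ changepoints, counting $\eta_j$, with gaps at most $2\Delta$. So at least half of the runs have length at least $b/(4\Delta)$. All inner products in (6) are positive, and we obtain

$$
\langle\theta_j,d_b\rangle\gtrsim\varphi^2\Delta^{1/2}(b/\Delta)^{2H-1/2},\qquad\|d_b\|\lesssim\varphi\Delta^{1/2}(b/\Delta)^{H+1/2}.
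$$

Let $c$ be the CUSUM with the smallest $b$ if $H<1/4$, and with the largest $b$ if $H>1/4$. If $H=1/4$, let $c$ be the normalized sum of all $R$ CUSUMs. Before normalization this sum has squared norm at most $6R$, because $\langle c^{v,b},c^{v,b'}\rangle=(b/b')^{1/2}$ for $b\le b'$. In all three cases,

$$
a_j(c)\gtrsim E\omega(u),\qquad\frac{\|\mu c\|^2}{\langle\theta_j,\mu c\rangle^2}\lesssim\frac{u^{2-2H}}{\varphi^2}.
$$

For large $C_0$, the first bound gives $a_j(c)\ge256\psi_k(\omega(u)\ell)$. Since $I_j(c,\kappa)$ is non-increasing in $\kappa$, Lemma B.4(a) yields

$$
\frac\ell{I_j^{\mathcal C}(128k_j)}\lesssim\frac1{\varphi^2}\left\{u^{2-2H}\ell+\frac{\psi_k(\omega(u)\ell)}{\omega(u)}\right\}=\frac\rho{\varphi^2}.
$$

The implied constant does not depend on $C_0$. Enlarging $C_0$ gives (5), and Theorem 3.4 applies.

(b) Let $B$ be the curve in Lemma B.5. Take $m+1$ changepoints $\eta_i=(m+i-1)\Delta$, and put $j=\lfloor m/2\rfloor+1$. For $i=0,\dots,m+1$, give the segment $(\eta_i,\eta_{i+1}]$ the mean $\varphi B(i-j+1/2)$. Call this sequence $\mu$. The sequence $\mu^{j,\Delta}$ has $m$ changepoints.

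By Lemma B.5(a) and $A\ge4/H$, both sequences satisfy (6). Their isometric images in $\mathbb R^p$ with $k$-sparse changes therefore belong to $\Theta_H(k,\Delta,\varphi,m)$. By (8), it suffices to find mixtures of such images with divergence at most $\ell/2$.

Put

$$
u=\left\lfloor\left(\tfrac14\wedge2^{-1/(2-2H)}\right)(\rho/\ell)^{1/(2-2H)}\right\rfloor\le m/4.
$$

Let $u_0\geq1$ be a constant such that the bound in Lemma B.5(b) is at most $1/2$ for $u\ge u_0$. If $u<u_0$, then $\rho\lesssim\ell$. A fixed embedding in $m+1$ coordinates has divergence $E/2\lesssim c_0\ell$, which suffices.

Suppose $u\ge u_0$. Then $u^{2-2H}\ell\asymp\rho$ and $u^{2-2H}\ell\le\rho/2$, so (7) gives

$$
\psi_k(\omega(u)\ell)/\omega(u)\ge\rho/2.\tag{12}
$$

Take $x$ from Lemma B.5(b), so that $\|x\|\ge1/2$, and set $\nu=x/\|x\|$. The arguments of $B$ on the first and last segments have absolute value at least $m/2\ge2u$. Hence $\langle\nu,\mu_t\rangle=0$ on those segments. Using (12), we obtain

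$$
s:=\sum_t\langle\nu,\mu_t\rangle^2\lesssim E\omega(u)\lesssim c_0\psi_k(\omega(u)\ell),
\qquad
\|\theta_j-\langle\theta_j,\nu\rangle\nu\|^2\lesssim\varphi^2u^{2H-2}\lesssim\varphi^2\ell/\rho.
$$

For small $c_0$, Lemma B.4(b) and (12) give $(s/p)e^{9s/k}\lesssim c_0\ell/\rho$.

The vectors $\mu_t-\mu_1$ and $\nu$ span a space of dimension at most $m+2\le k/2+1$. Lemma B.3 with $h=\Delta$ therefore gives mixtures with divergence $\lesssim E\ell/\rho\le c_0\ell$. This is at most $\ell/2$ for small $c_0$. ∎

### B Auxiliary lemmas

The first lemma is the duality between good contrasts and inconspicuous directions.

**Lemma B.1.** *Write $\theta=\theta_j$ and $\varphi=\varphi_j$. For $\lambda>0$, put $R=\theta^{\mathrm T}S(S+\lambda)^{-1}\theta$ and $x=\lambda(S+\lambda)^{-1}\theta$.*

*(a) We have $\|\theta-x\|^2+x^{\mathrm T}Sx/\lambda=R$. Moreover, some contrast $c$ satisfies $\langle\theta,\mu c\rangle^2=R(\|\mu c\|^2+\lambda)$.*

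*(b) If $I_j(\kappa)\le\varphi^2/4$, the span of the changes contains a unit vector $\nu$ such that, with $s=\nu^{\mathrm T}S\nu$,*

$$
\|\theta-\langle\theta,\nu\rangle\nu\|^2\le I_j(\kappa),\qquad\varphi^2(s/p)e^{s/(4\kappa)}\le4I_j(\kappa).
$$

*Proof.* (a) Since $\theta-x=Sx/\lambda$, the first expression equals $\theta^{\mathrm T}(S^2+\lambda S)(S+\lambda)^{-2}\theta=R$. The range of $S$ is the span of the changes and contains $x\ne0$, so $q=x^{\mathrm T}Sx>0$. Then $c=M^{\mathrm T}x/q^{1/2}$ is a contrast, and $\mu c=Sx/q^{1/2}$. It satisfies $\langle\theta,\mu c\rangle^2=\lambda^2R^2/q$ and $\|\mu c\|^2+\lambda=\lambda^2R/q$.

(b) The product $\lambda R$ is continuous in $\lambda$ and vanishes as $\lambda\to0$. We can therefore choose $\lambda\in(0,p]$ with

$$
\lambda=p\exp\{-\lambda R/(\kappa\varphi^2)\}.
$$

The contrast from (a) has $a_j(c)\ge\lambda R/\varphi^2$. Hence $p\exp\{-a_j(c)/\kappa\}\le\lambda$, and $I_j(\kappa)\ge I_j(c,\kappa)\ge R$.

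It follows that $\|\theta-x\|^2\le I_j(\kappa)\le\varphi^2/4$, so $\|x\|\ge\varphi/2$. The vector $\nu=x/\|x\|$ satisfies the first inequality. Also $s=q/\|x\|^2\le4\lambda R/\varphi^2$, so the choice of $\lambda$ gives $\varphi^2(s/p)e^{s/(4\kappa)}\le4R$. ∎

**Lemma B.2.** *Suppose $k_j\le k$ and $a=a_j(c)\ge512\ell$. There is a $\tau\in\mathcal T$, depending only on $a$, $k$ and $p$, such that with probability at least $1-2n^{-8}$, the vector $w=\mathrm{soft}(X^-c,\tau)$ is non-zero and*

$$
\langle\theta_j,w\rangle^2/\|w\|^2\ge I_j(c,128k)/48.
$$

*Proof.* Write $X^-c=d/\sqrt2+Z$, where $d=\mu c$ and $Z$ is a standard Gaussian vector. By symmetry, assume $\langle\theta_j,d\rangle>0$. Let $\tau$ be the largest threshold with $\tau^2\le y:=a/(32k)$. Either $y<1$, or $\tau^2>y/2$, or $\tau$ is the largest element of $\mathcal T$. In each case,

$$
pe^{-\tau^2/2}\le2pe^{-a/(128k)}+1.
$$

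We have

$$
\mathbb E\,\mathrm{soft}(Z_1,\tau)^2=2\int_0^\infty z^2(2\pi)^{-1/2}e^{-(z+\tau)^2/2}\,dz\le e^{-\tau^2/2}.
$$

Soft thresholding is $1$-Lipschitz, and a $1$-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 5.6). So, with probability at least $1-2n^{-8}$,

$$
\|\mathrm{soft}(Z,\tau)\|\le(pe^{-\tau^2/2})^{1/2}+4\ell^{1/2},\qquad|\langle\theta_j,Z\rangle|\le4\varphi_j\ell^{1/2}.
$$

Thresholding moves each entry by at most $\tau$, and $\|\theta_j\|_1\le k^{1/2}\varphi_j$. On the event above,

$$
\langle\theta_j,w\rangle\ge\varphi_j\{(a/2)^{1/2}-\tau k^{1/2}-4\ell^{1/2}\}\ge\varphi_j(a/8)^{1/2}.
$$

Moreover, $\|w\|\le\|d\|/\sqrt2+\|\mathrm{soft}(Z,\tau)\|$ and $1+16\ell\le a\le\|d\|^2$. These give $\|w\|^2\le6\{\|d\|^2+pe^{-a/(128k)}\}$, and the claim follows. ∎

**Lemma B.3.** *Let $2\le k\le p$. Let $\mu$ be a piecewise constant sequence in a Euclidean space $\mathcal E$ of dimension at most $k/2+1$. For a unit vector $\nu\in\mathcal E$, put $s=\sum_t\langle\nu,\mu_t\rangle^2$. There is a random linear isometry $U:\mathcal E\to\mathbb R^p$, whose range consists of $k$-sparse vectors, with the following property. For $1\le|h|\le\Delta_j$, the laws $P$ and $P'$ of $U\mu+W$ and $U\mu^{j,h}+W$ satisfy*

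$$
\mathrm{KL}(P',P)\le\frac{|h|}2\|\theta_j-\langle\theta_j,\nu\rangle\nu\|^2+16|h|\varphi_j^2\frac spe^{9s/k}.
$$

*Proof.* Put $k_0=\lfloor k/2\rfloor$ and $q=\lfloor p/(2k_0)\rfloor$. Then $k_0\ge k/3$ and $k_0q\ge p/4$. Map $\nu^\perp$ into the first $k_0$ coordinates by a fixed isometry. These coordinates contribute the first term of the bound.

From the other coordinates, form $k_0$ disjoint groups of size $q$. Independently in each group, give $U\nu$ one entry $\pm k_0^{-1/2}$, with uniform position and sign. Set its remaining entries to zero.

Let $b,b'\in\mathbb R^n$ have entries $k_0^{-1/2}\langle\nu,\mu_t\rangle$ and $k_0^{-1/2}\langle\nu,\mu_t^{j,h}\rangle$. Then $\|b-b'\|^2\le|h|\varphi_j^2/k_0$. The move at most doubles the length of any segment, so $\|b\|^2$ and $\|b'\|^2$ are at most $\beta:=2s/k_0$.

Relative to pure noise, the rows $z_1,\dots,z_q$ of one group have density

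$$
L_b=\frac1q\sum_{i=1}^qe^{-\|b\|^2/2}\cosh\langle b,z_i\rangle\ge e^{-\beta/2}.
$$

The divergence for this group is at most its chi-squared divergence. With $\mathbb E_0$ denoting expectation under pure noise, the latter is

$$
\mathbb E_0\frac{(L_{b'}-L_b)^2}{L_b}\le\frac{e^{\beta/2}}q\left\{\cosh\|b\|^2+\cosh\|b'\|^2-2\cosh\langle b,b'\rangle\right\}.
$$

The expression in braces equals $\sum_{i\ge1}\|b^{\otimes2i}-b'^{\otimes2i}\|^2/(2i)!$. Telescoping each tensor difference bounds it by

$$
\|b-b'\|^2\sum_{i\ge1}\frac{(2i)^2\beta^{2i-1}}{(2i)!}=\|b-b'\|^2(\sinh\beta+\beta\cosh\beta)\le2\beta e^\beta\|b-b'\|^2.
$$

Summing over the $k_0$ independent groups gives $4|h|\varphi_j^2s\,e^{3s/k_0}/(k_0q)$, which is at most the second term of the bound. ∎

**Lemma B.4.** *Let $x>0$ and $\psi=\psi_k(x)$.*

*(a) If $a\ge256\psi$, then $(p/a)e^{-a/(128k)}\le\psi/x$.*

*(b) If $0\le s\le\epsilon\psi$ with $\epsilon\le1/9$, then $(s/p)e^{9s/k}\le\epsilon x/\psi$.*

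*Proof.* Put $z=(px)^{1/2}/k$. The inequalities $z/(1+z)\le\log(1+z)\le z/(1+z)^{1/2}$ give

$$
px/(1+z)^2\le\psi^2\le px/(1+z).
$$

In (a), the left side is at most $p/\{\psi(1+z)^2\}$. In (b), it is at most $\epsilon\psi(1+z)/p$. Both claims follow. ∎

For the last lemma, regard $L^2(\mathbb R;\mathbb C)$ as a real Hilbert space. For $T\in\mathbb R$, let $B(T)$ be the function

$$
\xi\mapsto c_H(e^{\mathrm iT\xi}-1)|\xi|^{-H-1/2},
$$

where $c_H$ is chosen so that $\|B(1)\|=1$. By scaling, $\|B(T)-B(T')\|=|T-T'|^H$. This is the usual spectral representation of fractional Brownian motion.

**Lemma B.5.** *(a) Let $[T_1,T_2]\subseteq[T_0,T_3]$, where $T_2-T_1\ge1$ and $u\le T_3-T_0\le2u$. Then*

$$
\langle B(T_2)-B(T_1),B(T_3)-B(T_0)\rangle\ge(H/2)u^{2H-1},\qquad\|B(T_3)-B(T_0)\|^2\le4u^{2H}.
$$

*(b) Let $\theta=B(1/2)-B(-1/2)$. For every $u\in\mathbb N$, there is an $x$ with $\|\theta-x\|\lesssim u^{H-1}$ such that $\langle x,B(T)\rangle=0$ for $|T|\ge2u$ and*

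$$
\sum_{T\in\mathbb Z+1/2}\langle x,B(T)\rangle^2\lesssim\omega(u).
$$

*Proof.* (a) The norm bound is immediate. Put $y=T_1-T_0$, $\delta=T_2-T_1$, $z=T_3-T_2$ and $L=y+\delta+z$. By polarization, the inner product equals

$$
\tfrac12\{(y+\delta)^{2H}-y^{2H}\}+\tfrac12\{(z+\delta)^{2H}-z^{2H}\}.
$$

For $H\le1/2$, the mean value theorem bounds this below by $2HL^{2H-1}\ge Hu^{2H-1}$. For $H>1/2$, it is at least $\frac12\{(y+\delta)^{2H-1}+(z+\delta)^{2H-1}\}\ge\frac12u^{2H-1}$.

(b) Let $F$ be a smooth, compactly supported real function with $F(0)=0$, and let $\widehat F(\xi)=\int F(T)e^{-\mathrm iT\xi}\,dT$. Define

$$
x_F(\xi)=(2\pi c_H)^{-1}|\xi|^{H+1/2}\overline{\widehat F(\xi)}.
$$

Fourier inversion gives $\langle x_F,B(T)\rangle=F(T)$. For any $R>0$, we have $|\xi|^{2H+1}\le R^{-2H-1}(1+R^4\xi^4)$. Plancherel's theorem therefore gives

$$
\|x_F\|^2\lesssim R^{-2H-1}\int F^2+R^{3-2H}\int(F'')^2.\tag{13}
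$$

Now put

$$
G(T)=\langle\theta,B(T)\rangle=\tfrac12\left(|T+1/2|^{2H}-|T-1/2|^{2H}\right).
$$

For $|T|\ge1$ and $i=0,1,2$, the mean value theorem gives $|G^{(i)}(T)|\lesssim|T|^{2H-1-i}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. For $R\ge1$, the function

$$
F_R(T)=G(T)\{\chi(T/(2R))-\chi(T/R)\}
$$

is supported on $R\le|T|\le4R$. It satisfies $|F_R|\lesssim R^{2H-1}$ and $|F_R''|\lesssim R^{2H-3}$. By (13), $\|x_{F_R}\|\lesssim R^{H-1}$.

Set $x=\theta-\sum_{i\ge0}x_{F_{2^iu}}$. Since $H<1$, the series converges and $\|\theta-x\|\lesssim u^{H-1}$. Telescoping gives $\langle x,B(T)\rangle=G(T)\chi(T/u)$, which vanishes for $|T|\ge2u$. Its sum of squares over the half-integers is $\lesssim\omega(2u)\lesssim\omega(u)$. ∎
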